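\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,times,fullpage}
\usepackage[algo2e,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tg}{\tilde g}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Exact Price of Quantile Robustness\\in Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization when the rounds with the largest gradients are outliers and regret is counted on the remaining fraction $p$ of the $T$ rounds. For i.i.d.\ gradients, van Erven, Sachs, Koolen and Kot{\l}owski obtained robust regret of order $\sqrt{T\ln T}$, and they asked whether a linear number of outliers can be tolerated for non-i.i.d.\ gradients. We determine how far their result can be improved. The logarithm is necessary: in units of the diameter times the size of the inlier gradients, the minimax expected robust regret is $(1+o(1))\sqrt{p(1-p)T\ln T}$ for the population quantile, and half of this for the empirical quantile. The i.i.d.\ assumption can be dropped at no cost. Both values, including their constants, remain attainable when an adaptive adversary chooses the losses and only the timing of the outliers is random. The main tool is a filter whose errors cancel, although it never learns which rounds were outliers.
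\end{abstract}

\paragraph{keywords} Online convex optimization, outliers, quantiles, minimax lower bounds

\section{Introduction}

Regret bounds in online convex optimization scale with the size of the gradients, so a few extreme rounds can make them vacuous. To express what should still be achievable, \citet{vE} introduced the \emph{robust regret}
\[
 R_T(u,\cS)=\sum_{t\in\cS}\big(f_t(w_t)-f_t(u)\big),
\]
which compares the predictions $w_t$ with a fixed point $u$ on an unknown set $\cS$ of inlier rounds. Bounds may depend on the diameter $D$ of the domain and on the size of the inlier gradients, but not on the size of the outliers.

They showed that $k$ arbitrary outliers cost order $k$, and they found one setting in which linearly many outliers can be tolerated. If the gradients are i.i.d.\ and the inliers are those with norm at most the $p$-quantile $G_p$, then their Theorem~8 bounds the expected robust regret by the regret of a base algorithm plus
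\begin{equation}\label{eq:old}
 DG_p\Big(4\sqrt{2p(1-p)T\ln T}+\tfrac{13}{3}\ln^2T+3\Big).
\end{equation}
Two things are left unresolved. First, \eqref{eq:old} comes without a lower bound. Its logarithm arises from ensuring that no outlier ever reaches the base algorithm, and a less brittle method might avoid it. Second, the definition of outliers as the largest gradients makes sense for any sequence, and their paper ends by asking whether linearly many such outliers can be tolerated beyond the i.i.d.\ case.

In Section~\ref{sec:pop} we show that the logarithm is unavoidable and find its constant. For fixed $p$, and for every domain and norm, the minimax expected robust regret in their setting is
\begin{equation}\label{eq:main}
 (1+o(1))\,DG_p\sqrt{p(1-p)T\ln T}.
\end{equation}
We also find the rate uniformly over all $p$ with $pT\ge1$. The lower bound uses one-dimensional i.i.d.\ linear losses. The matching upper bound holds in a much larger model. In each round a hidden coin with bias $p$ decides whether the round is an inlier. An adaptive adversary then picks any convex loss, subject only to outlier gradients being larger than inlier gradients. Thus, to first order, i.i.d.\ data are already the worst case of this adversarial model.

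In Section~\ref{sec:emp} we treat the empirical quantile, where the inliers are the $pT$ rounds with the smallest gradients. The minimax robust regret, in units of $D$ times the largest inlier gradient norm, is then
\begin{equation}\label{eq:half}
 \big(\tfrac12+o(1)\big)\sqrt{p(1-p)T\ln T}.
\end{equation}
Again the lower bound is i.i.d., and the upper bound allows adversarial losses with randomly timed outliers. This answers the question above affirmatively. If the timing is adversarial too, we show that the regret is linear.

\paragraph{Related Work}
The closest work is that of \citet{vE}. \citet{ZC} study corrupted gradients on unbounded domains, and \citet{BKT} study dynamic regret on clean rounds. Their bounds grow at least linearly in the number of corrupted rounds. \citet{CKMY} allow a constant fraction of randomly timed corruptions in online regression, under a realizable linear model. In stochastic optimization, \citet{MG} clip gradients at a quantile of their norms, and \citet{HMR} filter at a quantile of the losses. Clipping at a scale estimated from the past, and paying separately for the part removed, is a device of \citet{Cut}.

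Our lower bounds use a two-point test in which one error is far more expensive than the other. This idea is classical in adaptive estimation \citep{Lep,BL}. \citet{CH} use it to show that an unknown distance to the optimum costs the square root of a logarithm in stochastic convex optimization. Here the domain is known, and the asymmetry comes from the instability of the quantile.

Our filter keeps a vector of accumulated errors small, as in approachability \citep{Bla} and defensive forecasting \citep{VTS}. It is obtained from the minimax theorem, as calibrated forecasts can be \citep{Hart,LNPR}. Those methods observe the label after each round, whereas our filter never does.

\paragraph{Outline}
Section~\ref{sec:setting} defines the models. Section~\ref{sec:pop} proves the upper and lower bounds in \eqref{eq:main}. Section~\ref{sec:emp} presents \eqref{eq:half} and examines the assumptions, and Section~\ref{sec:conc} lists open questions. The proof of \eqref{eq:half} is in the appendix.

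\section{Setting and Notation}\label{sec:setting}

Let $\cW\subset\mathbb R^d$ be compact and convex, with diameter $D>0$ in a norm $\|\cdot\|$ whose dual is $\|\cdot\|_*$. We choose coordinates in which $\|\cdot\|_2\le\|\cdot\|_*$, and write $\rho D$ for the Euclidean diameter of $\cW$. Then $\rho\ge1$. For the Euclidean norm $\rho=1$, and by John's theorem $\rho\le\sqrt d$ is always possible.

In round $t\in[T]$ the learner, who may randomize, plays $w_t\in\cW$. It then observes a convex loss $f_t$ with subgradient $g_t$ at $w_t$. Let $x_t=\|g_t\|_*$, $I_t=\ind\{t\in\cS\}$ and $G(\cS)=\max_{t\in\cS}x_t$, with $G(\emptyset)=0$. The learner knows $T$ and $p\in(0,1)$, but never observes $I_t$. We abbreviate
\[
 n=pT,\qquad v=p(1-p),\qquad \sigma=\sqrt{vT},\qquad M_t=\sum_{s\le t}(I_s-p).
\]
Throughout, $n\ge1$ and $0/0=0$. The \emph{normalized robust regret} is
\[
 N_T=\frac{\max\{0,\ \sup_{u\in\cW}R_T(u,\cS)\}}{D\,G(\cS)}.
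\]
By convexity and H\"older's inequality, $N_T\le|\cS|$.

Let $(\cF_t)$ be a filtration such that $f_t,g_t,I_t$ are $\cF_t$-measurable and $w_t$ is $\cF_{t-1}$-measurable, and let $p_t=\pr(I_t=1\mid\cF_{t-1})$. We call $\cS$ \emph{separated} if $x_s<x_t$ whenever $s\in\cS$ and $t\notin\cS$. We consider two models, in both of which $\cS$ is almost surely separated and the losses are otherwise arbitrary.
\begin{itemize}
\item \emph{Bernoulli timing:} $p_t=p$ for all $t$.
\item \emph{Fixed-count timing:} $n$ is an integer and the labels are drawn without replacement, so that
\begin{equation}\label{eq:urn}
 p_t=\frac{n-\sum_{s<t}I_s}{T-t+1}=p-\frac{M_{t-1}}{T-t+1}.
\end{equation}
\end{itemize}
Let $V_T(p)$ and $\hat V_T(p)$, respectively, be the minimax values of $\E N_T$ in these two models.

Each model has an i.i.d.\ special case with linear losses. In the setting of \citet{vE}, $G_p=\min\{x:\pr(x_1\le x)\ge p\}$ is not an atom of $x_1$, and $\cS=\{t:x_t\le G_p\}$. Let $V^\iid_T(p)$ be the minimax value of their criterion $\E[\max_uR_T(u,\cS)]/(DG_p)$. The timing is Bernoulli and $G(\cS)\le G_p$, so $V^\iid_T(p)\le V_T(p)$.

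For the empirical quantile, let $\hat V^\iid_T(p)$ be the minimax value of $\E N_T$ when the gradients are i.i.d.\ with atomless norms and $\cS$ consists of the $n$ smallest. Including the unordered set of gradients in $\cF_0$ gives \eqref{eq:urn}, so $\hat V^\iid_T(p)\le\hat V_T(p)$.

\section{Robustness for Population Quantiles}\label{sec:pop}

We bound $V_T(p)$ from above and $V_T^\iid(p)$ from below.

\subsection{Upper Bounds}

Algorithm~\ref{alg} clips each gradient at a cautious estimate of the inlier scale, multiplies it by a weight $\pi_t\in[0,1]$, and hands it to a base learner ALG. We take ALG to be projected online gradient descent with step sizes $\rho D/(2\sum_{s\le t}\|a_s\|_2^2)^{1/2}$. On linear losses with gradients $a_t$, its regret is at most $\rho D(2\sum_t\|a_t\|_2^2)^{1/2}$ \citep[Chapter~4]{Ora}.

To choose the weights, the algorithm considers all possible boundaries $\theta\in\mathbb R$ between inliers and outliers at once. It computes vectors $\phi_t$ and auxiliary numbers $c_t$, and with $I_s(\theta)=\ind\{x_s\le\theta\}$ it tracks
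\begin{align*}
 M_t(\theta)&=\sum_{s\le t}\big(I_s(\theta)-p\big),&
 B_t(\theta)&=\sum_{s\le t}\big(I_s(\theta)-\pi_s\big)\phi_s,\\
 K_t(\theta)&=4\sum_{s\le t}\big(I_s(\theta)-p\big)\big(M_s(\theta)-c_{s-1}\big),&
 \Phi_t&=\max_{s\le t}\|\phi_s\|_2 .
\end{align*}
All four are zero at $t=0$. It maintains the invariant
\begin{equation}\label{eq:inv}
 \frac{\|B_t(\theta)\|_2^2}{\Phi_t^2}+\big(M_t(\theta)-c_t\big)^2\le K_t(\theta)
 \qquad\text{for all }\theta\in\mathbb R.
\end{equation}

\begin{algorithm2e}[htb]
\caption{Clipping with a Balancing Filter}\label{alg}
\KwIn{Inlier fraction $p$, margin $b\ge0$}
\textbf{Initialize:} $c_0=0$\;
\For{$t=1,\ldots,T$}{
 Play the prediction $w_t$ of ALG and observe $g_t$\;
 Let $r_t=\max\{0,\lceil pt-b\rceil\}$\;
 Let $L_t$ be the $r_t$-th smallest of $x_1,\ldots,x_t$, with $L_t=0$ if $r_t=0$\;
 Clip: $\tg_t=g_t$ if $x_t\le L_t$, and $\tg_t=(L_t/x_t)g_t$ otherwise\;
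 Let $\phi_t=\big(\tg_t,\ (w_t-w_1)^\top\tg_t/D,\ \|\tg_t\|_2\big)\in\mathbb R^{d+2}$\;
 Let $(\pi_t,c_t)$ be the least-norm point of $[0,1]\times[-t,t]$ that satisfies \eqref{eq:inv}\;
 Send the linear loss with gradient $\pi_t\tg_t$ to ALG\;
}
\end{algorithm2e}

\begin{theorem}[Upper Bound with Adversarial Losses]\label{thm:upper}
Under Bernoulli timing, Algorithm~\ref{alg} with $b=\sigma\sqrt{\ln n}+\frac16\ln n$ guarantees
\[
 \E N_T\le\sqrt{p(1-p)T\ln(pT)}+13\rho\sqrt{pT}.
\]
\end{theorem}

The proof treats the unknown labels and the unknown scale separately. At the true boundary, $B_T$ is the total error from using $\pi_t$ in place of $I_t$, while $K_T$ has expectation only $4\sigma^2$. So by \eqref{eq:inv} the labels cost $O(\sigma)$, with no logarithm. The scale costs about $b$, because at any given level only about $b$ inliers are clipped before $L_t$ reaches that level.

We first show that the invariant can be maintained. The reason is that the events $\{x_s\le\theta\}$ are nested, and hence nonnegatively correlated under every distribution on $\theta$. Uncertainty about any bounded weighted sum of labels is therefore controlled by uncertainty about their count.

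\begin{lemma}[Balancing without Labels]\label{lem:filter}
For arbitrary sequences $x_t\ge0$ and $\phi_t$, if \eqref{eq:inv} holds at time $t-1$, then some $(\pi_t,c_t)\in[0,1]\times[-t,t]$ satisfies it at time $t$.
\end{lemma}

\begin{proof}
It suffices to check $\theta\in\{-1,x_1,\ldots,x_t\}$. The left side of \eqref{eq:inv} is continuous and convex in $(\pi_t,c_t)$, and the right side does not depend on $(\pi_t,c_t)$. By the minimax theorem, it is thus enough to satisfy \eqref{eq:inv} on average under any given distribution $\nu$ on this finite set, with $(\pi_t,c_t)$ allowed to depend on $\nu$.

In this proof we drop the argument $\theta$, and write $\av{\cdot}$, $\Var$ and $\Cov$ for moments under $\nu$. Choose
\[
 \pi_t=\av{I_t},\qquad c_t=\av{M_t},
\]
and put $y=I_t-p$ and $e=M_{t-1}-c_{t-1}$. Since the indicators are nested,
\[
 \Cov(I_s,I_t)=\min\{\av{I_s},\av{I_t}\}-\av{I_s}\av{I_t}\ge0.
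\]
Consequently,
\[
 \av{(I_t-\pi_t)\phi_t^\top B_{t-1}}
 =\sum_{s<t}\phi_t^\top\phi_s\Cov(I_s,I_t)
 \le\Phi_t^2\sum_{s<t}\Cov(I_s,I_t)=\Phi_t^2\Cov(e,y).
\]
Expanding the squares and using $\Phi_t\ge\Phi_{t-1}$, we get
\begin{align*}
 \av{\|B_t\|_2^2}/\Phi_t^2&\le\av{\|B_{t-1}\|_2^2}/\Phi_{t-1}^2+2\Cov(e,y)+\Var(y),\\
 \av{(M_t-c_t)^2}=\Var(e+y)&=\av{e^2}-\av e^2+2\Cov(e,y)+\Var(y).
\end{align*}
By the invariant at time $t-1$, the sum of these two lines is at most
\begin{equation}\label{eq:step}
 \av{K_{t-1}}-\av e^2+4\Cov(e,y)+2\Var(y).
\end{equation}
On the other hand, $K_t=K_{t-1}+4y(e+y)$, so
\[
 \av{K_t}=\av{K_{t-1}}+4\Cov(e,y)+4\av e\av y+4\Var(y)+4\av y^2 .
\]
This exceeds \eqref{eq:step} by $(\av e+2\av y)^2+2\Var(y)\ge0$.
\end{proof}

The feasible set is also compact and convex, so Algorithm~\ref{alg} is well defined. Now let $\cS$ be separated. Put $\theta^*=G(\cS)$, or $\theta^*=-1$ if $\cS$ is empty. Then $I_t(\theta^*)=I_t$ for all $t\le T$, and so
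\begin{equation}\label{eq:K}
 K_t:=K_t(\theta^*)=4\sum_{s\le t}(I_s-p)^2+4\sum_{s\le t}(I_s-p)(M_{s-1}-c_{s-1}).
\end{equation}
This process is nonnegative by \eqref{eq:inv}. It is adapted, even though $\theta^*$ is determined only in hindsight.

\begin{lemma}[Individual Sequences]\label{lem:path}
If $\cS$ is separated and $M_t\ge-b$ for all $t\le T$, then
\[
 N_T\le b+\max_{0\le t\le T}M_t+\rho\sqrt{6K_T}+\rho\sqrt{2|\cS|+2\sqrt{3K_T}}.
\]
\end{lemma}

\begin{proof}
Write $G=G(\cS)$. The first $t$ rounds contain $pt+M_t$ inliers. This is a nonnegative integer of size at least $pt-b$, hence at least $r_t$. Therefore $\|\tg_t\|_*\le L_t\le G$ in all rounds, including the outlier rounds. It follows that $\Phi_T\le\sqrt3\,G$, and by \eqref{eq:inv} the vector $B=B_T(\theta^*)$ satisfies $\|B\|_2\le G\sqrt{3K_T}$. By convexity,
\begin{align*}
 R_T(u,\cS)\le{}&\sum_{t\in\cS}(w_t-u)^\top(g_t-\tg_t)\\
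 &+\sum_{t\le T}(I_t-\pi_t)(w_t-u)^\top\tg_t
 +\sum_{t\le T}\pi_t(w_t-u)^\top\tg_t .
\end{align*}

The first sum is at most
\[
 D\sum_{t\in\cS}(x_t-L_t)_+=D\int_0^G|A(z)|\,dz,
 \qquad A(z)=\{t\in\cS:L_t<z\le x_t\}.
\]
Suppose $A(z)$ is nonempty, with last element $t$. At least $r_t$ of the first $t$ rounds have gradient norm at most $L_t<z\le G$. These rounds are inliers by separation, and none belongs to $A(z)$. Hence $|A(z)|\le pt+M_t-r_t\le b+M_t$, and the first sum is at most $DG(b+\max_tM_t)$.

The second sum equals $B^\top(w_1-u,D,0)$, which is at most $\sqrt2\rho D\|B\|_2\le\rho DG\sqrt{6K_T}$.

The third sum is the regret of ALG. Using the last coordinate of $B$,
\[
 \sum_t\|\pi_t\tg_t\|_2^2\le G\sum_t\pi_t\|\tg_t\|_2
 \le G\big(G|\cS|+\|B\|_2\big)\le G^2\big(|\cS|+\sqrt{3K_T}\big).
\]
Inserting this in the guarantee of ALG completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
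The last sum in \eqref{eq:K} is a martingale, so $\E K_T=4\sigma^2$. Doob's inequality gives $\E\max_tM_t\le2\sigma$. The $I_t$ are i.i.d., so Bernstein's inequality \citep[Section~2.8]{BLM}, in the maximal form given by Doob's inequality, yields
\[
 \pr\big(\min_{t\le T}M_t<-\sigma\sqrt{2z}-z/3\big)\le e^{-z}.
\]
With $z=\frac12\ln n$, the hypothesis of Lemma~\ref{lem:path} fails with probability at most $n^{-1/2}$. Since $N_T\le|\cS|=n+M_T$, the failure event contributes at most $\sqrt n+\sigma$ to $\E N_T$. Lemma~\ref{lem:path} and Jensen's inequality now give
\[
 \E N_T\le b+3\sigma+\sqrt n+\sqrt{24}\,\rho\sigma+\rho\sqrt{2n+2\sqrt{12}\,\sigma}.
\]
The result follows from $\sigma\le\sqrt n\le n$, $\ln n\le\sqrt n$ and $\rho\ge1$.
\end{proof}

In round $t$ the filter solves a convex program with two variables and at most $t+1$ quadratic constraints, whose coefficients can be updated in time $O(td)$. This is polynomial, but slower than filtering at a quantile.

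\subsubsection{Examples}

\paragraph{Drifting Distributions} Suppose that $\pr(x_t\le G\mid\cF_{t-1})=p$ for all $t$ and some unknown $G$. Theorem~\ref{thm:upper} applies to $\cS=\{t:x_t\le G\}$, however the conditional distribution varies in other respects. In particular, the gradient may depend on $w_t$.

\paragraph{Failure of Quantile Filtering} Let $\cW=[0,1]$, with Bernoulli timing. Let the gradients have a common sign, and norm $1+t/T$ on inliers and $3+t/T$ on outliers. The filter of \citet{vE} passes a gradient only if its norm is at most a certain order statistic of the past norms. With high probability, that statistic never exceeds all past inlier norms, while every new gradient does. Then nothing is passed and the learner stays at $w_1$, so for one of the two signs its regret is linear. The new filter is therefore needed even on this simple sequence.

\subsection{Lower Bounds}\label{sec:lower}

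It suffices to prove lower bounds for $\cW=[0,1]$. In general, choose $u_0,u_1\in\cW$ at distance $D$, and a vector $z$ with $\|z\|_*=1$ and $z^\top(u_1-u_0)=D$. The map $w\mapsto z^\top(w-u_0)/D$ sends $\cW$ onto $[0,1]$. Using only multiples of $z$ as gradients reproduces the problem on $[0,1]$, with regret multiplied by $D$.

Let $\epsilon=1/(3T)$ and let $Y$ be uniform on $[1-\epsilon,1]$. Define the distribution $P_q$ by
\[
 g=\begin{cases}\epsilon Y&\text{with probability }q\quad\text{(a \emph{small} gradient)},\\
 -Y&\text{with probability }1-q\quad\text{(a \emph{large} gradient)}.\end{cases}
\]
Under $P_p$ all inliers are small. The learner should play $0$, and playing $1$ costs about $p$ per round in units of $G_p$. Under $P_{p-a}$ a few large gradients are inliers, and they dominate. The learner should play $1$, and playing $0$ costs about $a$ per round. Because the first mistake is so much more expensive, the learner must stay near $0$ unless the evidence against $P_p$ is overwhelming.

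\begin{theorem}[Lower Bound with I.I.D.\ Linear Losses]\label{thm:lower}
We always have $V_T^\iid(p)\ge\sqrt{pT}/4$. Along any sequence of pairs $(p,T)$ with $(1-p)\ln(pT)\to\infty$,
\[
 V_T^\iid(p)\ge(1-o(1))\sqrt{p(1-p)T\ln(pT)}.
\]
\end{theorem}

We use the following change of measure here and again for the empirical quantile.

\begin{lemma}\label{lem:com}
Suppose $(1-p)\ln n\to\infty$. Fix $\beta\in(0,1)$ and let $a=\beta\sigma\sqrt{\ln n}/T$. Let $P=P_p^{\otimes T}$ and $Q=P_{q_1}\otimes\cdots\otimes P_{q_T}$, where $|q_t-p|\le a$. Then, uniformly over all $[0,1]$-valued functions $Z$ of the gradients and the learner's randomness,
\[
 \E_QZ\le n^{\beta/2}\,\E_PZ+o(1).
\]
\end{lemma}

\begin{proof}
We have $n\to\infty$, and eventually $\sigma^2=(1-p)n\ge n/\ln n$. So $a/v=\beta\sqrt{\ln n}/\sigma\to0$, and $q(1-q)=(1+o(1))v$ uniformly for $|q-p|\le a$. Under $Q$, the variable $\Lambda=\ln(dQ/dP)$ is a sum of independent terms. The mean and variance of the $t$-th term are, respectively,
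\begin{align*}
 \int_p^{q_t}\frac{q_t-q}{q(1-q)}\,dq&\le(1+o(1))\frac{a^2}{2v},\\
 q_t(1-q_t)\Big(\int_p^{q_t}\frac{dq}{q(1-q)}\Big)^2&\le(1+o(1))\frac{a^2}{v}.
\end{align*}
Since $Ta^2/v=\beta^2\ln n$ and $\beta^2<\beta$, Chebyshev's inequality gives $Q(\Lambda>\frac\beta2\ln n)\to0$. Outside this event, $dQ/dP\le n^{\beta/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We begin with the second claim. Suppose a learner guarantees $\E\max_uR_T(u,\cS)\le VG_p$ for every admissible distribution. We may assume $V\le\sigma\sqrt{\ln n}$, as otherwise there is nothing to prove. Let $\bar w=\frac1T\sum_tw_t$.

Under $P=P_p^{\otimes T}$ we have $G_p=\epsilon$, and the inliers are exactly the small gradients. As $g_t$ is independent of $w_t$,
\[
 V\epsilon\ge\E_PR_T(0,\cS)\ge\tfrac12\epsilon n\,\E_P\bar w,
 \qquad\text{so}\qquad \E_P\bar w\le2\sqrt{\ln(n)/n}.
\]
Fix $\beta\in(0,1)$, take $a$ as in Lemma~\ref{lem:com}, and let $Q=P_{p-a}^{\otimes T}$. The lemma gives $\E_Q\bar w\to0$. Under $Q$ we have $G_p\le1$, and each gradient is a large inlier with probability $a$. Thus $\E_Q[I_tg_t]\le\epsilon-a(1-\epsilon)\le-(a-2\epsilon)$, and
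\[
 V\ge\E_QR_T(1,\cS)\ge(a-2\epsilon)T\,(1-\E_Q\bar w)=(\beta-o(1))\,\sigma\sqrt{\ln n}.
\]
Letting $\beta\uparrow1$ proves the claim.

For the first claim, take $g_t=\xi_tY_t$ with independent Rademacher signs $\xi_t$ and $Y_t$ uniform on $[1-\eta,1]$. The learner's expected inlier loss is zero. So $\E\max_uR_T(u,\cS)\ge\frac12(\E|X|-\eta n)$, where $X=\sum_tI_t\xi_t$. Since $\E X^2=n$ and $\E X^4\le n+3n^2\le4n^2$, H\"older's inequality gives $\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}\ge\sqrt n/2$. Now use $G_p\le1$ and let $\eta\to0$.
\end{proof}

The proof of the second claim uses fixed comparators, so it also bounds the pseudo-regret. It does not depend on our convention for non-unique quantiles either. Spreading mass $T^{-3}$ from the large gradients of $P_p$ over the gap in the norms makes $\epsilon$ the unique $p$-quantile, and changes $\E_P\bar w$ by at most $T^{-2}$.

\begin{corollary}[Minimax Robust Regret]
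There is a universal constant $c>0$ such that, whenever $n=pT\ge1$,
\[
 c\big(\sqrt n+\sigma\sqrt{\ln n}\big)\le V_T^\iid(p)\le V_T(p)\le13\rho\sqrt n+\sigma\sqrt{\ln n}.
\]
If the domain and norm are fixed and $(1-p)\ln n\to\infty$, both values equal $(1+o(1))\,\sigma\sqrt{\ln n}$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:lower}, there is a universal $C$ such that $V_T^\iid(p)\ge\frac12\sigma\sqrt{\ln n}$ whenever $(1-p)\ln n\ge C$. Otherwise $\sigma\sqrt{\ln n}\le\sqrt{Cn}$. Together with $V_T^\iid(p)\ge\sqrt n/4$, this gives the lower bound. The rest follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}, since $\sqrt n=o(\sigma\sqrt{\ln n})$ in the stated regime.
\end{proof}

In particular, the rate $\sqrt{pT}$ of a learner who is told the inliers is attainable if and only if $(1-p)\ln(pT)$ stays bounded.

\section{Robustness for Empirical Quantiles}\label{sec:emp}

We now let the inliers be exactly the $n$ rounds with the smallest gradients. Besides i.i.d.\ data, fixed-count timing covers any fixed collection of linear losses with distinct gradient norms presented in random order. It also covers adaptive adversaries who respect separation and learn the positions of the outliers one round at a time.

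\begin{theorem}[Empirical Quantiles]\label{thm:emp}
Fix the domain and norm, and let $T\to\infty$ with $n$ an integer and $p=n/T$ bounded away from $0$ and $1$. Then both $\hat V_T^\iid(p)$ and $\hat V_T(p)$ equal
\[
 \big(\tfrac12+o(1)\big)\sqrt{p(1-p)T\ln T}.
\]
The upper bound is attained by Algorithm~\ref{alg} with a margin $b=(\frac12+o(1))\,\sigma\sqrt{\ln T}$.
\end{theorem}

We prove this in Appendix~\ref{app}. The factor $\frac12$ appears in the upper bound because $M_t$ is now a bridge, for which half the margin gives the same failure probability. In the lower bound, an early excess of large gradients forces the learner to wait, since a later deficit could turn them all into outliers. Waiting is most costly when the excess and the deficit each take up half of the rounds.

Both of our models combine separation with random timing. Random timing alone is not enough, as the Huber contamination example of \citet[Section~3.1.1]{vE} shows. Separation alone is not enough either.

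\begin{proposition}[Adversarial Timing]\label{prop:adv}
For every integer $1\le n<T$ and every learner, there are a fixed sequence of linear losses and a separated set $\cS$ of size $n$ such that $\E N_T\ge\min\{n,T-n\}/6$.
\end{proposition}

\begin{proof}
Work on $[0,1]$ and let $j=\min\{n,T-n\}$. Draw the first $j$ gradients independently and uniformly from $\{\frac12,-1\}$. In one scenario the inliers among them are those equal to $\frac12$, and in the other all $j$ are inliers. Because $j\le n\le T-j$, either scenario can be completed to a separated set of size $n$ by appending inlier gradients $0$ and outlier gradients $2$.

The quantity $W=\sum_{t\le j}\E w_t$ is the same in both scenarios. Comparing with $u=0$ in the first gives $\E N_T\ge W/2$. Comparing with $u=1$ in the second gives $\E N_T\ge(j-W)/4$. One of these is at least $j/6$, and some realization of the gradients does at least as well as the average.
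\end{proof}

We end the section with three remarks.

\medskip\noindent
\textbf{Priors on the Gradient Norm.} \citet{vE} suggest bounding the robust regret in terms of the prior probability of $G(\cS)$, without reference to the number of outliers. No such bound can be sublinear for a prior that gives mass to both $\frac12$ and $1$. Indeed, if all $T$ gradients are drawn from $\{\frac12,-1\}$, the calculation above gives $\E N_T\ge T/6$ for one of the sets $\{t:x_t\le\frac12\}$ and $\{t:x_t\le1\}$.

\medskip\noindent
\textbf{Known Scale.} If a bound $\bar G\ge G(\cS)$ is known, we may set $L_t=\bar G$. The clipping term in Lemma~\ref{lem:path} and the failure event then disappear. Under Bernoulli timing, the same proof gives $\E\sup_uR_T(u,\cS)\le8\rho D\bar G\sqrt{pT}$. So the logarithm is the price of the unknown scale, and the unknown labels cost only a constant factor.

\medskip\noindent
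\textbf{Other Outlier Scores.} The upper bounds use only that $x_t$ is observed and that $\|g_t\|_*\le x_t$. They hold for any such score, with separation and $G(\cS)$ defined through it. For losses $\ell_t(w^\top X_t)$ with $\ell_t$ convex and $1$-Lipschitz, one can take $x_t=\|X_t\|_*$.

\section{Conclusion and Future Work}\label{sec:conc}

We have determined the minimax robust regret for outliers defined by a population or an empirical quantile, including the leading constants. The factor $\sqrt{\ln T}$ cannot be removed, while the i.i.d.\ assumption can be reduced to random timing of the outliers without changing those constants.

Our adversary does not see future labels. We use this to bound $\E K_T$, and we do not know whether the same values hold when the random set $\cS$ is shown to the adversary in advance. Since Lemma~\ref{lem:path} holds for individual sequences, it may be a starting point for that case, and for outliers that arrive according to a Markov chain. It is also open whether an invariant like \eqref{eq:inv} can be maintained in time polylogarithmic in $T$ per round.

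\appendix

\section{Proof of Theorem~\ref{thm:emp} from Section~\ref{sec:emp}}\label{app}

Throughout, $v$ is bounded away from zero, $\ln n=(1+o(1))\ln T$, and $h=\lfloor T/2\rfloor$. Under fixed-count timing, $\cS$ is a uniformly random subset of size $n$. The hypergeometric variance formula therefore gives
\begin{equation}\label{eq:hyp}
 \E M_t^2=\frac{vt(T-t)}{T-1}\le v(T-t).
\end{equation}

\begin{lemma}\label{lem:bridge}
Under fixed-count timing, $\E\max_t|M_t|\le8\sigma$. If $b=\beta\sigma\sqrt{\ln T}$ for a fixed $\beta>0$, then $\pr(\max_t|M_t|>b)\le T^{-2\beta^2+o(1)}$.
\end{lemma}

\begin{proof}
The processes $(M_t)$ and $(-M_{T-t})$ have the same law, so at the cost of a factor $2$ we may restrict to $t\le h$. By \eqref{eq:urn}, $X_t=M_t/(T-t)$ is a martingale with increments $(I_t-p_t)/(T-t)$. Doob's inequality and \eqref{eq:hyp} give $\E\max_{t\le h}|M_t|\le2T(\E X_h^2)^{1/2}\le4\sigma$, which proves the first claim.

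Let $\tau$ be the first time that $|M_t|>b$, and let $\lambda=2b/v$. For $t\le\min\{\tau,h\}$ we have $|p_t-p|\le2b/T\to0$ and $\lambda/(T-t)\le2\lambda/T\to0$. Using $e^z\le1+z+\frac12z^2e^{|z|}$, we obtain for these $t$ that
\[
 \E\big[e^{\pm\lambda(X_t-X_{t-1})}\mid\cF_{t-1}\big]
 \le\exp\Big(\frac{(1+\gamma)\lambda^2v}{2(T-t)(T-t+1)}\Big),
\]
where $\gamma\ge0$ is deterministic, does not depend on $t$, and tends to zero as $T\to\infty$. The exponents telescope. Hence the two processes
\[
 \exp\Big(\pm\lambda X_t-(1+\gamma)\frac{2b^2}{v}\Big(\frac1{T-t}-\frac1T\Big)\Big),
\]
stopped at $\min\{\tau,h\}$, are supermartingales starting at $1$. If $\tau\le h$, then at time $\tau$ one of the two exponents is at least
\[
 \frac{2b^2}{v}\Big(\frac1T-\gamma\Big(\frac1{T-\tau}-\frac1T\Big)\Big)\ge(1-\gamma)\frac{2b^2}{\sigma^2}.
\]
Markov's inequality gives $\pr(\tau\le h)\le2T^{-2(1-\gamma)\beta^2}$.
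\end{proof}

\begin{proof}[Proof of the upper bound]
By \eqref{eq:urn} and \eqref{eq:hyp},
\[
 \sum_{t\le T}\big(\E(p_t-p)^2\big)^{1/2}\le\sum_{t\le T}\sqrt{\frac{v}{T-t+1}}\le2\sigma.
\]
Let $\kappa=(\max_t\E K_t)^{1/2}$, which is finite because $|c_t|\le t$. The invariant \eqref{eq:inv} gives $\E(M_t-c_t)^2\le\kappa^2$. Taking expectations in \eqref{eq:K} and applying the Cauchy--Schwarz inequality,
\[
 \E K_t=4vt+4\sum_{s\le t}\E\big[(p_s-p)(M_{s-1}-c_{s-1})\big]\le4\sigma^2+8\sigma\kappa.
\]
Thus $\kappa^2\le4\sigma^2+8\sigma\kappa$, and so $\kappa\le9\sigma$. Now fix $\beta>\frac12$ and let $b=\beta\sigma\sqrt{\ln T}$. Lemmas~\ref{lem:path} and~\ref{lem:bridge}, Jensen's inequality and $N_T\le T$ give
\[
 \E N_T\le b+O(\rho\sqrt T)+T^{1-2\beta^2+o(1)}=b+O(\rho\sqrt T),
\]
uniformly over the environment. Letting $\beta\downarrow\frac12$ sufficiently slowly proves the bound.
\end{proof}

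\begin{proof}[Proof of the lower bound]
We work on $[0,1]$ with the distributions of Section~\ref{sec:lower}, and $\cS$ always denotes the $n$ rounds with the smallest norms. Suppose a learner guarantees $\E N_T\le V$ on all i.i.d.\ instances. We may assume $V\le\sigma\sqrt{\ln n}$. Fix $0<\beta<\beta'<1$ and put
\[
 a=\beta\sigma\sqrt{\ln n}/T,\qquad a'=\beta'\sigma\sqrt{\ln n}/T.
\]
Let $H$ be the number of small gradients among all $T$ rounds.

\emph{Step 1: the learner stays near $0$ during the first half.} Define
\[
 Z=\ind\{H\ge n\}\,\frac1T\sum_{t\in\cS}w_t\in[0,1].
\]
If $H\ge n$, all inliers are small, and comparing with $u=0$ gives $N_T\ge TZ/2$. This inequality also holds if $H<n$, since then $Z=0$. Hence $\E_PZ\le2V/T$ for $P=P_p^{\otimes T}$.

Let $Q$ use $P_{p-a}$ in the first $h$ rounds and $P_{p+a'}$ afterwards. Lemma~\ref{lem:com} with parameter $\beta'$ gives $\E_QZ\to0$. Under $Q$, the variance of $H$ is at most $T/4$, and
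\[
 (a'-a)T/2\le\E_QH-n\le a'T.
\]
Both bounds are of order $\sqrt{T\ln T}$, so $Q(H<n)\to0$ and $\E_Q|H-n|=o(T)$. When $H\ge n$, exactly $H-n$ small gradients are outliers, so
\[
 \sum_{t\le h}w_t\ind\{g_t>0\}\le TZ+(H-n).
\]
Taking expectations,
\[
 (p-a)\sum_{t\le h}\E_Qw_t\le T\,\E_QZ+\E_Q|H-n|+T\,Q(H<n)=o(T).
\]

\emph{Step 2: this is costly under $P_{p-a}$.} From now on, all $T$ gradients are i.i.d.\ from $P_{p-a}$. The first $h$ predictions have the same law as under $Q$, so $\sum_{t\le h}\E w_t=o(T)$.

Let $J_t=\ind\{t\in\cS,\ g_t<0\}$ and $m=\sum_tJ_t=(n-H)_+$. As $\E H=n-aT$, we have $\E|m-aT|\le\sqrt T/2$. Condition on the unordered set of gradients, on $g_1,\ldots,g_{t-1}$ and on the learner's randomness. This determines $w_t$, and the conditional mean of $J_t$ is
\[
 \alpha_t=\frac{m-\sum_{s<t}J_s}{T-t+1}=\frac mT-\frac{\sum_{s<t}(J_s-m/T)}{T-t+1}.
\]
Given the unordered set, the last numerator is a centered hypergeometric variable with variance at most $T$. So $\E|\alpha_t-a|\le3/\sqrt T$ for $t\le h$.

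Against $u=1$, a large inlier contributes at least $(1-\epsilon)(1-w_t)\ge0$ to the regret, and a small inlier contributes at least $-\epsilon$. Since $G(\cS)\le1$ and $2\epsilon T<1$, we conclude that
\begin{align*}
 V\ge\E R_T(1,\cS)&\ge\sum_{t\le h}\E\big[\alpha_t(1-w_t)\big]-1\\
 &\ge a\big(h-o(T)\big)-O(\sqrt T)=\big(\tfrac\beta2-o(1)\big)\,\sigma\sqrt{\ln T}.
\end{align*}
Letting $\beta\uparrow1$ completes the proof.
\end{proof}

\end{document}
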